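\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\mathcal O}
\newcommand{\Oe}{\mathcal O_\ep^*}
\newcommand{\Rep}{\mathcal R_\ep}
\newcommand{\Bog}{\mathcal B_\ep}
\newcommand{\fa}{\mathfrak a}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Optimal control problem for Stokes system in a perforated domain: Error estimates uniform in the cost of the control and three critical scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

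\begin{document}
\maketitle

\begin{abstract}
We study an unconstrained interior optimal control problem (OCP) for the stationary Stokes system with bounded measurable $\ep$-periodic coefficients. The domain is Lipschitz, has traction-free periodic holes, and the periodic fluid region is connected. The limit OCP is governed by an elliptic system without incompressibility constraint, which corrects the limit stated by Garg and Sardar. For every $L^2$ target, the optimal state, the optimal control weighted by $\sqrt\tau$, and the optimal cost converge uniformly in the regularization parameter $\tau\in(0,\infty)$. For $C^{1,1}$ domains and targets in $H_0^1$, the uniform error is $O(\ep)$, and this order is exact for the state and the control whenever the target is nonzero. Finally, let the target be nonzero, smooth, solenoidal and compactly supported, and let $\tau\to0$ with $\ep$. Then the limit OCP gives the cost to leading order if and only if $\tau\gg\ep^2$, the control in $L^2$ if and only if $\tau\gg\ep^3$, and the velocity gradient, with its corrector, if and only if $\tau\gg\ep^4$.
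\end{abstract}

\section{Introduction}
This article deals with an optimal control problem (OCP) for the stationary Stokes equations with oscillating coefficients in a periodically perforated domain $\Oe$. The holes have the size of the period $\ep$ and may meet the outer boundary. The interior holes are free of traction. The control is a body force, and the cost is the squared $L^2$ distance of the velocity from a target $u_d$, plus $\tau$ times the squared $L^2$ norm of the force. We ask how accurate the homogenized OCP is, and how cheap the control may become before homogenization ceases to describe it.

The homogenization of Stokes equations with Fourier conditions on the holes goes back to Conca \cite{Conca}. It is well known in mechanics that traction-free pores give an incompressible medium a finite bulk viscosity; see, e.g., \cite{SSW}. Error estimates are available for several related state equations: for Stokes systems without holes in \cite{Gu}, for elasticity in perforated domains in \cite{OSY,WXZ}, and for an elastic matrix with incompressible inclusions in \cite{Wang}. The last work also derives a lower bound of order $\ep$ from the mismatch between microscopic incompressibility and macroscopic dilation. Estimates that track a spectral parameter were obtained for elliptic systems in \cite{Suslina}.

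The present OCP was introduced by Garg and Sardar \cite{GS}. For fixed $\tau$, their main result \cite[Theorem 7.1]{GS} asserts weak convergence of the optimal solutions and convergence of the cost, without rates, towards an OCP for an incompressible Stokes system. A qualitative result for a Navier--Stokes--Cahn--Hilliard control problem in a perforated domain appeared recently in \cite{CDM}. For scalar elliptic equations, high-order approximations of an OCP are given in \cite{LY}, and low-cost problems, in which $\tau$ is of order $\ep$, are studied qualitatively in \cite{KM,MN,MM}. In finite element analysis, the coupling $\tau=h^4$ with the mesh size appears in \cite{LLSY}. We know of no earlier homogenization estimate for the present OCP that is uniform in $\tau$, nor of an earlier identification of the three scalings below.

We assume that the outer domain $\Om$ is Lipschitz and that the periodic fluid region is connected and Lipschitz. The coefficients need be neither smooth nor symmetric. Our results are as follows.
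\begin{itemize}
\item The limit state equation has no divergence constraint. Hence the limit in \cite[Theorem 7.1]{GS} has to be corrected; Remark \ref{r:GS} gives a counterexample.
\item The state, the control multiplied by $\sqrt\tau$, and the cost converge strongly and \emph{uniformly in $\tau\in(0,\infty)$} for every $L^2$ target. If $\Om$ is $C^{1,1}$ and $u_d\in H^1_0$, then
\[
\sup_{\tau>0}\Big(\|\bar u_\ep-\bar u\|_{L^2(\Oe)}+\sqrt\tau\,\|\bar\theta_\ep-\bar\theta\|_{L^2(\Oe)}\Big)\le C\ep\|\nabla u_d\|_{L^2(\Om)},
\]
and the order $\ep$ is exact for \emph{every} nonzero target. Weaker uniform rates hold in Lipschitz domains. For $u_d\in H^1_0$ and $\tau\ge\ep^4$, we also estimate the gradients and, outside a boundary strip of width $O(\ep)$, the pressures (Theorem \ref{t:main}).
\item For nonzero solenoidal $u_d\in C_c^\infty$ and $\tau\to0$, homogenization breaks down in three stages. It fails for the relative cost at $\tau\sim\ep^2$, for the unweighted control at $\tau\sim\ep^3$, and for the gradient corrector at $\tau\sim\ep^4$. At the first two scalings we compute the limiting discrepancy (Theorem \ref{t:scal}).
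\end{itemize}

The main difficulty is that inserting an error estimate for the state equation into the optimality conditions produces negative powers of $\tau$. We therefore homogenize the optimality system as a whole, at its own length scale $\tau^{1/4}$. We use two-scale approximations that are exactly solenoidal, so that no pressure estimate is needed where the boundary cuts the holes. The rescaling of the optimality system and its stability are borrowed from numerical analysis \cite{GKVW,LLSY}. Smoothing, flux correctors and duality are standard tools of quantitative homogenization \cite{Shen,Suslina}, and one boundary estimate follows the method of Savar\'e \cite{Savare}.

Section \ref{s2} describes the domain and the notation, and Section \ref{s3} the OCP. Section \ref{s4} contains the a priori estimates, and Section \ref{s5} the facts about periodic functions that we need. The limit OCP is studied in Section \ref{s6}. The two main theorems are stated and proved in Section \ref{s7}.

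\section{Domain description and Notation}\label{s2}
\subsection{Domain description}
Let $n\ge2$. A basis of $\R^n$ generates a lattice $\mathcal T$ and spans an open reference cell $W$. Given a nonempty compact set $Y\subset\overline W$, put
\[
\omega=\R^n\setminus\bigcup_{\zeta\in\mathcal T}(\zeta+Y),\qquad W^*=W\cap\omega,\qquad\Theta=|W^*|/|W|.
\]
We assume that $\omega$ is nonempty and connected, with Lipschitz boundary. The holes may be connected to one another. Write $D(x,r)$ for an open ball. Fix a ball $D_0$ disjoint from $\omega$, and $R\ge2$ such that $\overline W\cup D_0\subset D(0,R-1)$.

Let $\Om$ be a bounded Lipschitz domain, $d(x)=\operatorname{dist}(x,\R^n\setminus\Om)$, and $\Oe=\Om\cap\ep\omega$. As in \cite{GS}, $\Gamma_1^\ep$ is the part of the boundary of the holes that lies inside the union of the cells contained in $\Om$, and $\Gamma_0^\ep=\partial\Oe\setminus\Gamma_1^\ep$. Thus $\Gamma^\ep_0\subset\{d\le2R\ep\}$.

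Let $H_\ep$ be the closure in $H^1(\Oe)^n$ of the fields that vanish near $\overline{\Gamma_0^\ep}$. After extension by zero, it is a closed subspace of $H^1(\ep\omega)^n$. We use only two of its properties: its elements vanish outside $\Om$, and it contains every field of $H^1(\ep\omega)^n$ that vanishes on $\{d<3R\ep\}$. In particular, the results also hold when all the holes are traction-free.

\subsection{Notation}
\begin{itemize}
\item $(\cdot,\cdot)$ and $\|\cdot\|$ are the scalar product and norm of $L^2(\Om)$, for scalars, vectors or matrices.
\item $(f,g)_\ep=\Theta^{-1}\int_{\Oe}f\cdot g$, and $\|f\|_\ep^2=(f,f)_\ep$.
\item $\widetilde g$ is the extension by zero of a function on $\Oe$. Elements of $H^1_0(\Om)$ are extended by zero without change of notation.
\item Periodic means $\mathcal T$-periodic. For periodic $g$, we write $g^\ep(x)=g(x/\ep)$, and $\av g$ is the mean of $g$ over $W^*$.
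\item $(\nabla u)_{i\beta}=\partial_\beta u_i$. The coefficient matrix $A=(a_{\alpha\beta})$ acts on each row of $\xi\in\R^{n\times n}$, that is, $(A\xi)_{i\alpha}=\sum_\beta a_{\alpha\beta}\xi_{i\beta}$.
\item $(e_\gamma)$ and $(\xi_m)$ are the canonical bases of $\R^n$ and $\R^{n\times n}$.
\item $\eta_t$ is a smooth cut-off with $0\le\eta_t\le1$, $\eta_t=0$ on $\{d\le t\}$, $\eta_t=1$ on $\{d\ge2t\}$, and $|\nabla^k\eta_t|\le Ct^{-k}$ for $k=1,2$.
\item Throughout, $0<\ep\le\ep_0\le1$, where $\ep_0$ depends on the geometry. Unless stated otherwise, $c$ and $C$ depend only on the geometry and on $A$, and not on $\ep$, $\tau$ or $u_d$.
\end{itemize}

\section{Problem description and Optimality condition}\label{s3}
Let $A\in L^\infty(\R^n)^{n\times n}$ be periodic, with $A(y)\lambda\cdot\lambda\ge m_1|\lambda|^2$ for some $m_1>0$. Given $u_d\in L^2(\Om)^n$ and $\tau>0$, consider
\begin{equation}\label{OCPe}
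j_\ep=\inf_{\theta\in L^2(\Oe)^n}\Big\{J_\ep(\theta)=\frac12\int_{\Oe}|u_\ep-u_d|^2+\frac\tau2\int_{\Oe}|\theta|^2\Big\}
\end{equation}
subject to
\begin{equation}\label{state}
\left\{\begin{aligned}
-\dv(A^\ep\nabla u_\ep)+\nabla p_\ep=\theta,\quad \dv u_\ep&=0&&\text{in }\Oe,\\
(A^\ep\nabla u_\ep-p_\ep I)\nu&=0&&\text{on }\Gamma_1^\ep,\\
u_\ep&=0&&\text{on }\Gamma_0^\ep,
\end{aligned}\right.
\end{equation}
where $\nu$ is the outward normal. Set
\[
V_\ep=\{\psi\in H_\ep:\dv\psi=0\},\qquad a_\ep(u,\psi)=(A^\ep\nabla u,\nabla\psi)_\ep .
\]

\begin{defn}
The velocity $u_\ep=S_\ep\theta$ in \eqref{state} is the element of $V_\ep$ such that $a_\ep(u_\ep,\psi)=(\theta,\psi)_\ep$ for all $\psi\in V_\ep$.
\end{defn}

It exists and is unique by the Lax--Milgram theorem and Lemma \ref{l:ext} below. The pressure is recovered in Section \ref{s4}. The $L^2$ adjoint $S_\ep^*$ is the solution operator of \eqref{state} with $A^t$ in place of $A$.

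\medskip\noindent\textbf{Optimality condition.} The functional $J_\ep$ is continuous, strictly convex and coercive. Its unique minimizer $\bar\theta_\ep$ is characterized by $J_\ep'(\bar\theta_\ep)=0$, that is,
\begin{equation}\label{opt}
\bar u_\ep=S_\ep\bar\theta_\ep,\qquad \bar v_\ep=S_\ep^*(\bar u_\ep-u_d),\qquad\bar\theta_\ep=-\bar v_\ep/\tau .
\end{equation}
Put $\ell=\tau^{1/4}$ and $U_d=(u_d,0)$. For pairs $U=(u,z)$ and $\Psi=(\psi_1,\psi_2)$, define
\begin{equation}\label{form}
\fa_\ep(U,\Psi)=\ell^2a_\ep(u,\psi_2)+\ell^2a_\ep(\psi_1,z)+(z,\psi_2)_\ep-(u,\psi_1)_\ep .
\end{equation}
This form is symmetric, even when $A$ is not. In terms of the pair $U_\ep=(\bar u_\ep,\bar v_\ep/\sqrt\tau)=(\bar u_\ep,-\sqrt\tau\,\bar\theta_\ep)$, condition \eqref{opt} and the optimal cost read
\begin{equation}\label{opt2}
\fa_\ep(U_\ep,\Psi)=-(U_d,\Psi)_\ep\quad\forall\,\Psi\in V_\ep^2,\qquad j_\ep=\frac\Theta2\|U_\ep-U_d\|_\ep^2 .
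\end{equation}

\section{A priori estimates}\label{s4}
We begin with two lemmas on the perforated domain.

\begin{lem}\label{l:ext}
There is a linear map $E_\ep:H_\ep\to H_0^1(\Om)^n$ such that $E_\ep\psi=\psi$ on $\Oe\cap\{d\ge2\ep\}$ and
\[
\|E_\ep\psi\|\le C\|\psi\|_\ep,\qquad\|\nabla E_\ep\psi\|+\ep^{-1}\|\psi-E_\ep\psi\|_\ep\le C\|\nabla\psi\|_\ep .
\]
In particular, $\|\psi\|_\ep\le C\|\nabla\psi\|_\ep$ on $H_\ep$.
\end{lem}
\begin{proof}
We use \cite[Theorem 2.1]{ACDP}. For a connected periodic Lipschitz set $\omega$ and a bounded open set $\Omega$, it provides a linear extension $\psi\mapsto\psi^e$ from $H^1(\Omega\cap\ep\omega)$ to $H^1_{loc}(\Omega)$. On $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>C\ep\}$, the $L^2$ norms of $\psi^e$ and $\nabla\psi^e$ are bounded by $C\|\psi\|_{L^2(\Omega\cap\ep\omega)}$ and $C\|\nabla\psi\|_{L^2(\Omega\cap\ep\omega)}$, respectively. Take for $\Omega$ a large ball containing $\overline\Om$.

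By the exterior cone condition, there is $k\ge3$ such that every ball $D(x,k\ep)$ with $x\in\partial\Om$ contains a whole cell lying outside $\Om$. So $\psi^e$ vanishes on a fixed fraction of this ball. Apply Poincar\'e's inequality on the balls whose centres form a maximal $\ep$-separated subset of $\partial\Om$. Summation gives $\|\psi^e\|_{L^2(\Om\cap\{d<2\ep\})}\le C\ep\|\nabla\psi\|_\ep$. Hence $E_\ep\psi=\eta_\ep\psi^e$ has the stated properties.
\end{proof}

The same covering argument gives, for small $t$,
\begin{equation}\label{strip}
\|u\|_{L^2(\{d<t\})}\le Ct\|\nabla u\|_{L^2(\{d<Ct\})},\qquad u\in H_0^1(\Om).
\end{equation}
The next lemma expresses that the holes can absorb any flux locally.

\begin{lem}\label{l:bog}
There is a linear map $\Bog:L^2(\ep\omega)\to H^1(\R^n)^n$ with $\dv\Bog g=g$ in $\ep\omega$ and
\[
\|\nabla\Bog g\|_{L^2(\R^n)}+\ep^{-1}\|\Bog g\|_{L^2(\R^n)}\le C\|g\|_{L^2(\ep\omega)} .
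\]
If $g$ is supported in the cell $\ep(\zeta+\overline W)$, then $\Bog g\in H_0^1(D(\ep\zeta,R\ep))^n$.
\end{lem}
\begin{proof}
By scaling, let $\ep=1$. For $g\in L^2(W^*)$, extended by zero, the function $g-|D_0|^{-1}(\int g)1_{D_0}$ has mean zero in $D(0,R)$ and equals $g$ in $\omega$. Bogovski\u\i's operator \cite[Section III.3]{Galdi} writes it as the divergence of a field in $H_0^1(D(0,R))^n$ of norm at most $C\|g\|_{L^2}$. For general $g$, do this in each cell and add the results. Their supports have bounded overlap.
\end{proof}

Near $\partial\Om$, the set $\Oe$ may have cusps, or components enclosed by $\Gamma_0^\ep$ on which the pressure is not determined. We therefore consider the pressure on $\Om_\ep'=\Oe\cap\{d>5R\ep\}$, and set it equal to zero elsewhere. If $g\in L^2(\Om'_\ep)$, then $\Bog g\in H_\ep$. We define $p_\ep\in L^2(\Om'_\ep)$ by
\begin{equation}\label{press}
(p_\ep,g)_\ep=a_\ep(u_\ep,\Bog g)-(\theta,\Bog g)_\ep\qquad\forall\,g\in L^2(\Om_\ep').
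\end{equation}
Then $\|p_\ep\|_\ep\le C\|\theta\|_\ep$. If $\psi\in H_\ep$ vanishes outside $\Om'_\ep$, then $\psi-\Bog\dv\psi\in V_\ep$, and so
\[
a_\ep(u_\ep,\psi)-(p_\ep,\dv\psi)_\ep=(\theta,\psi)_\ep .
\]
Any pressure in the mixed formulation of \cite{GS} satisfies \eqref{press}, and therefore agrees with $p_\ep$ on $\Om_\ep'$. We denote by $\bar p_\ep$ and $\bar q_\ep$ the pressures of $\bar u_\ep$ and $\bar v_\ep$.

\begin{thm}\label{t:stab}
Let $\tn U_\ep^2=\|U\|_\ep^2+\ell^2\|\nabla U\|_\ep^2$. Then $|\fa_\ep(U,\Psi)|\le C\tn U_\ep\tn\Psi_\ep$. For every continuous linear form $\Lambda$ on $V_\ep^2$ there is a unique $U\in V_\ep^2$ with $\fa_\ep(U,\cdot)=\Lambda$, and
\[
\tn U_\ep\le C\sup\{\Lambda(\Psi):\Psi\in V_\ep^2,\ \tn\Psi_\ep\le1\}.
\]
\end{thm}
\begin{proof}
Boundedness is clear. The bijection $T(u,z)=(z-u,z+u)$ multiplies the norm by $\sqrt2$, and
\[
\fa_\ep(U,TU)=\ell^2a_\ep(u,u)+\ell^2a_\ep(z,z)+\|U\|_\ep^2\ge c\tn U_\ep^2 .
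\]
Apply the Lax--Milgram theorem to $\fa_\ep(\cdot,T\cdot)$.
\end{proof}

\section{Smoothing and periodic problems for perforated domains}\label{s5}
Let $\varrho_\ep$ be a standard mollifier supported in $D(0,\ep)$. The following properties are standard (cf.\ \cite{Shen}); we include the short proofs.

\begin{prop}\label{p:per}
Let $g$ be periodic and square integrable on $W$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|h-\varrho_\ep*h\|_{L^2(\R^n)}\le\ep\|\nabla h\|_{L^2(\R^n)}$. On the cell $\ep(\zeta+W)$,
\[
|\varrho_\ep*h|+\ep|\nabla(\varrho_\ep*h)|\le C\ep^{-n/2}\|h\|_{L^2(D(\ep\zeta,R\ep))}.
\]
Hence $\|g^\ep(\varrho_\ep*h)\|_{L^2(\R^n)}\le C\|g\|_{L^2(W)}\|h\|_{L^2(\R^n)}$.
\item If $h_\ep\to h$ in $L^2(\R^n)$, then $g^\ep(\varrho_\ep*h_\ep)\rightharpoonup\big(|W|^{-1}\int_Wg\big)h$ weakly in $L^2(\R^n)$.
\item If $g$ is a vector field with $\int_Wg=0$ and $\dv g=0$ in $\R^n$, then for $h,\psi\in H^1(\R^n)$,
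\[
\Big|\int_{\R^n}(\varrho_\ep*h)\,g^\ep\cdot\nabla\psi\Big|\le C\ep\|g\|_{L^2(W)}\|\nabla h\|_{L^2(\R^n)}\|\nabla\psi\|_{L^2(\R^n)}.
\]
\item For $f,h\in H^1(\Om)$, we have $|(f,h)_\ep-(f,h)|\le C\ep\big(\|f\|\,\|h\|_{H^1(\Om)}+\|\nabla f\|\,\|h\|\big)$.
\end{enumerate}
\end{prop}
\begin{proof}
Part (i) follows from the translation estimate in $H^1$, the Cauchy--Schwarz inequality and summation over cells. By (i), part (ii) reduces to $h_\ep=h\in C_c^\infty$, where it is the weak convergence of $g^\ep$ to its mean.

For (iii), solve $\Delta k_\alpha=g_\alpha$ periodically and put $\Phi_{\beta\alpha}=\partial_\beta k_\alpha-\partial_\alpha k_\beta$. Then $g_\alpha=\sum_\beta\partial_\beta\Phi_{\beta\alpha}$. For $\psi\in C_c^\infty$, skew-symmetry shows that the integral equals $-\ep\sum\int\Phi_{\beta\alpha}^\ep(\varrho_\ep*\partial_\beta h)\partial_\alpha\psi$. Now use (i) and density.

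For (iv), write $\Theta^{-1}1_\omega-1=\Delta k$ with $k$ periodic; then $\nabla k$ is bounded and continuous. Integration by parts in $\Om$ and the trace inequality bound the left side by $C\ep\|fh\|_{W^{1,1}(\Om)}$.
\end{proof}

\begin{prop}\label{p:cell}
Let $g$, $F$, $k$ be a periodic vector, matrix and scalar field on $\omega$, square integrable on $W^*$, with $\av g=0$. There is a unique $(w,\pi)\in H^1_{per}(\omega)^n\times L^2_{per}(\omega)$ such that $\av w=0$, $\dv w=k$, and $T=A\nabla w-\pi I+F$ satisfies
\[
\av{T:\nabla\psi}=\av{g\cdot\psi}\qquad\forall\,\psi\in H^1_{per}(\omega)^n .
\]
Moreover, for $h\in C_c^\infty(\Om)$ and $\psi\in H_\ep$,
\begin{equation}\label{ibp}
(hT^\ep,\nabla\psi)_\ep=\ep^{-1}(hg^\ep,\psi)_\ep-(T^\ep\nabla h,\psi)_\ep .
\end{equation}
\end{prop}
\begin{proof}
The Poincar\'e--Wirtinger inequality holds on the connected Lipschitz set $\omega/\mathcal T$. The construction of Lemma \ref{l:bog} commutes with lattice translations, so $\dv:H^1_{per}(\omega)^n\to L^2_{per}(\omega)$ is onto. Thus we can reduce to $k=0$, find $w$ by Lax--Milgram among solenoidal fields of mean zero, and find a unique $\pi$ by the closed range theorem. To obtain \eqref{ibp}, test with the sum of the lattice translates of $y\mapsto(h\psi)(\ep y)$.
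\end{proof}

\section{Limit optimal control problem}\label{s6}
For $\xi\in\R^{n\times n}$, let $(\chi_\xi,\Pi_\xi)$ be given by Proposition \ref{p:cell} with $(g,F,k)=(0,A\xi,-\tr\xi)$. Up to conventions on signs and indices, this is the cell problem of \cite{GS}. Put
\[
G_\xi=\xi+\nabla\chi_\xi,\qquad\sigma_\xi=AG_\xi-\Pi_\xi I,\qquad B\xi=\av{\sigma_\xi}.
\]
Then $\tr G_\xi=0$, and the rows of $1_\omega\sigma_\xi$ are divergence-free in $\R^n$. We abbreviate $\chi_m=\chi_{\xi_m}$ and $(\chi^\ep\nabla\varphi)(x)=\chi_{\nabla\varphi(x)}(x/\ep)$, and likewise for $G$, $\Pi$, $\sigma$. A star marks the same objects for $A^t$.

Testing the cell problem with $\chi^*_{\xi'}$ and with $\chi_\xi$ gives
\begin{equation}\label{B}
B\xi:\xi'=\av{AG_\xi:G^*_{\xi'}},\qquad B\xi:\xi=\av{AG_\xi:G_\xi}.
\end{equation}
So $B^*$ is the transpose of $B$. If $G_\xi=0$, then $\xi y+\chi_\xi$ is constant on the connected set $\omega$, and periodicity forces $\xi=0$. Hence $B\xi:\xi\ge c|\xi|^2$ for \emph{all} matrices $\xi$.

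Let $b(u,\varphi)=(B\nabla u,\nabla\varphi)$, $L=-\dv(B\nabla)$ and $L^*=-\dv(B^*\nabla)$. The limit OCP is
\begin{equation}\label{OCP}
j=\inf_{\theta\in L^2(\Om)^n}\Big\{J(\theta)=\frac\Theta2\|u-u_d\|^2+\frac{\tau\Theta}2\|\theta\|^2\Big\}
\end{equation}
subject to
\begin{equation}\label{lim}
Lu=\theta\ \text{ in }\Om,\qquad u=0\ \text{ on }\partial\Om .
\end{equation}
Define $\fa$ and $\tn\cdot$ on $H_0^1(\Om)^{2n}$ as before, with $b$ and $(\cdot,\cdot)$ in place of $a_\ep$ and $(\cdot,\cdot)_\ep$. Theorem \ref{t:stab} holds for $\fa$, with the same proof.

\begin{thm}\label{t:lim}
The unique optimal control of \eqref{OCP} is $\bar\theta=-\bar v/\tau$, where $\bar u,\bar v\in H_0^1(\Om)^n$ solve $L\bar u=\bar\theta$ and $L^*\bar v=\bar u-u_d$. The pair $U=(\bar u,\bar v/\sqrt\tau)$ satisfies $\fa(U,\cdot)=-(U_d,\cdot)$, $j=\frac\Theta2\|U-U_d\|^2$, and
\begin{equation}\label{apr}
\tn U\le C\|u_d\|;\qquad\tn{U-U_d}\le C\ell\|\nabla u_d\|\quad\text{if }u_d\in H_0^1(\Om)^n .
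\end{equation}
\end{thm}
\begin{proof}
The characterization is obtained as in Section \ref{s3}. Both bounds follow from Theorem \ref{t:stab}; for the second, note that $\fa(U-U_d,\Psi)=-\ell^2b(u_d,\psi_2)$.
\end{proof}

The rates of convergence are expressed by an exponent $s$ and a function $\mu$ on $(0,1]$:
\begin{equation}\label{cases}
\begin{array}{lll}
\text{(a) }\Om\text{ is }C^{1,1}: & s=\frac12, & \mu(t)=t;\\[1mm]
\text{(b) }\Om\text{ is Lipschitz and }A=A^t: & s=\frac12, & \mu(t)=t\log(e/t);\\[1mm]
\text{(c) }\Om\text{ is Lipschitz}: & s\in(0,\frac12)\text{ small},\quad & \mu(t)=t^{2s}.
\end{array}
\end{equation}
In case (c), $s$ depends only on $\Om$ and $B$, and is fixed in the next proof. In all cases $\mu$ is nondecreasing, $\mu(t)/t$ is nonincreasing, and $\mu(t)\ge t^{2s}\ge t$.

\begin{lem}\label{l:reg}
Let $u\in H_0^1(\Om)^n$ with $Lu\in L^2(\Om)^n$, and put $N(u)=\|\nabla u\|+\ell\|Lu\|$. Then
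\begin{align}
\|\nabla u\|_{L^2(\{d<t\})}&\le C(t/\ell)^sN(u)&&\text{for }t>0,\label{reg1}\\
t\,\|\nabla^2u\|_{L^2(\{d>t\})}&\le C(t/\ell)^sN(u)&&\text{for }0<t\le\ell.\label{reg2}
\end{align}
The same holds for $L^*$, with $N^*(z)=\|\nabla z\|+\ell\|L^*z\|$.
\end{lem}
\begin{proof}
The interior $H^2$ estimate with the cut-off $\eta_{t/2}$ gives
\[
\|\nabla^2u\|_{L^2(\{d>t\})}\le C\|Lu\|+Ct^{-1}\|\nabla u\|_{L^2(\{d<t\})}.
\]
So \eqref{reg1} implies \eqref{reg2}. In cases (a) and (b), estimate \eqref{reg1} follows from
\begin{equation}\label{reg3}
\|\nabla u\|^2_{L^2(\{d<t\})}\le Ct\|\nabla u\|\,\|Lu\|.
\end{equation}
Since $\|\nabla u\|\le C\|Lu\|$, it suffices to prove \eqref{reg3} for small $t$.

\emph{Case (a).} Combine the global estimate $\|u\|_{H^2(\Om)}\le C\|Lu\|$ with the trace inequality $\int_{\Om\cap\{d<t\}}|h|^2\le Ct\|h\|\,\|h\|_{H^1(\Om)}$, for $h=\nabla u$.

\emph{Case (b).} We compare $u$ with a shifted copy, as in \cite{Savare}. A partition of unity gives $X\in C_c^\infty(\R^n)^n$ with $X\cdot\nu\ge c$ a.e.\ on $\partial\Om$. In Lipschitz charts one sees that, for small $t$, $x+tX(x)\notin\Om$ whenever $d(x)\le ct$. So $u_t(x)=u(x+tX(x))$ lies in $H_0^1(\Om)^n$ and vanishes on $\{d\le ct\}$. A change of variables gives $b(u_t,u_t)\le b(u,u)+Ct\|\nabla u\|^2$ and $\|u_t-u\|\le Ct\|\nabla u\|$. As $b$ is symmetric,
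\[
b(u_t-u,u_t-u)=b(u_t,u_t)-b(u,u)-2(Lu,u_t-u)\le Ct\|\nabla u\|\,\|Lu\|.
\]
The left side is at least $c\|\nabla u\|^2_{L^2(\{d<ct\})}$, which proves \eqref{reg3}.

\emph{Case (c).} We may assume $t<\ell$. Put $w=\big(\ell/\max\{t,\min\{d,\ell\}\}\big)^s$. Then $|\nabla w|\le sw/d$, $w=1$ on $\{d\ge\ell\}$, and $wd\le\ell$ on $\{d<\ell\}$. Hardy's inequality gives $\|wu/d\|\le C\|w\nabla u\|+Cs\|wu/d\|$. Thus $\|wu/d\|\le C\|w\nabla u\|$ for small $s$. The identity $b(u,w^2u)=b(u,u)+(Lu,(w^2-1)u)$ now yields
\[
c\|w\nabla u\|^2\le Cs\|w\nabla u\|^2+C\|\nabla u\|^2+C\ell\|Lu\|\,\|w\nabla u\|.
\]
For small $s$, we get $\|w\nabla u\|\le CN(u)$. Since $w=(\ell/t)^s$ on $\{d<t\}$, this is \eqref{reg1}.
\end{proof}

All our lower bounds rest on the following fact.

\begin{lem}\label{l:nd}
If $u\in H_0^1(\Om)^n$ and $\chi_{\nabla u(x)}=0$ for a.e.\ $x\in\Om$, then $u=0$. The same holds for $\chi^*$.
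\end{lem}
\begin{proof}
The subspace $\mathcal K=\{\xi:\chi_\xi=0\}$ consists of trace-free matrices. Suppose $u\ne0$. Its Fourier transform $\hat u$ is analytic, hence nonzero a.e., and $\hat u(k)\otimes k\in\mathcal K+i\mathcal K$. Thus for a.e.\ $k\in\R^n$ there is a real vector $a\ne0$ with $a\otimes k\in\mathcal K$; in particular $a\cdot k=0$. Discard the null set of those $k$ that are orthogonal to a nonzero vector of the dual lattice. Then $a$ is not parallel to any such vector.

For $\xi=a\otimes k$, the cell equation reads
\[
a\,\dv(1_\omega Ak)=\nabla(1_\omega\Pi_\xi)\qquad\text{in }\R^n .
\]
At a nonzero frequency $k'$ of the dual lattice, the Fourier coefficient of the left side is parallel to $a$, and that of the right side to $k'$. So both vanish. Hence $\dv(1_\omega Ak)=0$ for a.e.\ $k$, and for all $k$ by linearity.

It follows that $\int_\omega\sum a_{\alpha\beta}\partial_\alpha\partial_\beta\phi=0$ for every Schwartz function $\phi$. Take $\phi=e^{-\lambda|y-y_0|^2}$, where $y_0$ is the centre of $D_0$. The integrand is
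\[
\big(4\lambda^2A(y)(y-y_0)\cdot(y-y_0)-2\lambda\tr A(y)\big)\phi .
\]
For large $\lambda$ it is positive a.e.\ in $\omega$, a contradiction.
\end{proof}

\section{Convergence results}\label{s7}
For $u\in H_0^1(\Om)^n$, put $u^\flat=\eta_{6R\ep}u$ and $Q_\ep u=\varrho_\ep*u^\flat$. We compare the optimal solutions of \eqref{OCPe} and \eqref{OCP}, for the same $\tau$ and $u_d$, through
\begin{align*}
\mathcal E_{\ep,\tau}&=\|\bar u_\ep-\bar u\|_\ep+\sqrt\tau\,\|\bar\theta_\ep-\bar\theta\|_\ep+|\sqrt{j_\ep}-\sqrt j|,\\
\mathcal C_{\ep,\tau}&=\|\nabla\bar u_\ep-G^\ep\nabla Q_\ep\bar u\|_\ep+\|\bar p_\ep-\Pi^\ep\nabla Q_\ep\bar u\|_\ep\\
&\quad+\tau^{-1/2}\big(\|\nabla\bar v_\ep-G^{*\ep}\nabla Q_\ep\bar v\|_\ep+\|\bar q_\ep-\Pi^{*\ep}\nabla Q_\ep\bar v\|_\ep\big).
\end{align*}
The second term of $\mathcal E_{\ep,\tau}$ equals $\tau^{-1/2}\|\bar v_\ep-\bar v\|_\ep$. The regularity of the target is measured by
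\[
K(t,u_d)=\inf\{\|u_d-w\|+t\|\nabla w\|:w\in H_0^1(\Om)^n\}.
\]
This tends to zero with $t$ for every $u_d\in L^2(\Om)^n$.

\begin{thm}\label{t:main}
Assume the hypotheses of Sections \ref{s2} and \ref{s3}, and let $s,\mu$ be as in \eqref{cases}.
\begin{enumerate}[label=(\roman*)]
\item For every $u_d\in L^2(\Om)^n$,
\begin{equation}\label{main}
\sup_{\tau>0}\mathcal E_{\ep,\tau}\le CK(\mu(\ep),u_d).
\end{equation}
In particular, the left side tends to zero. It is at most $C\ep\|\nabla u_d\|$ if $\Om$ is $C^{1,1}$ and $u_d\in H_0^1(\Om)^n$.
\item If $u_d\in H_0^1(\Om)^n$ and $\tau\ge\ep^4$, then $\mathcal C_{\ep,\tau}\le C(\ep\tau^{-1/4})^s\|\nabla u_d\|$.
\item Fix $\tau>0$ and $u_d\in L^2(\Om)^n$. Then $\mathcal C_{\ep,\tau}\to0$ and, weakly in $L^2(\Om)$,
\[
\big(\widetilde{\bar\theta_\ep},\widetilde{\bar u_\ep},\widetilde{\bar v_\ep},\widetilde{\bar p_\ep},\widetilde{\bar q_\ep}\big)\rightharpoonup\Theta\big(\bar\theta,\bar u,\bar v,\av{\Pi_{\nabla\bar u}},\av{\Pi^*_{\nabla\bar v}}\big).
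\]
If $u_d\in H^1(\Om)^n$, with any trace, then $\mathcal E_{\ep,\tau}=O(\mu(\ep))$ and $\mathcal C_{\ep,\tau}=O(\ep^s)$, with constants depending on $\tau$ and $u_d$.
\item For every fixed $\tau>0$ and every nonzero $u_d\in L^2(\Om)^n$,
\[
\liminf_{\ep\to0}\ep^{-1}\|\bar u_\ep-\bar u\|_\ep>0,\qquad\liminf_{\ep\to0}\ep^{-1}\|\bar\theta_\ep-\bar\theta\|_\ep>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
In Steps 1--5 we assume $\delta:=\ep/\ell\le1$. In Steps 1--3, $u$ and $z$ are arbitrary elements of $H_0^1(\Om)^n$ with $Lu,L^*z\in L^2(\Om)^n$.

\medskip\noindent\textbf{Step 1: A solenoidal two-scale approximation.}
Inequality \eqref{strip}, Lemma \ref{l:reg} and Proposition \ref{p:per}(i) give
\begin{equation}\label{Q}
\begin{gathered}
\|\nabla u^\flat\|+\ep^{-1}\|Q_\ep u-u\|\le C\|\nabla u\|,\\
\|\nabla(u^\flat-u)\|+\|\nabla(Q_\ep u-u)\|+\ep\|\nabla^2u^\flat\|\le C\delta^sN(u).
\end{gathered}
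\end{equation}
Write $\nabla Q_\ep u=\sum h_m\xi_m$, and define
\[
\Rep u=Q_\ep u+\ep\sum_m\chi_m^\ep h_m-\Bog\Big(\ep\sum_m\chi_m^\ep\cdot\nabla h_m\Big).
\]
Define $\Rep^*z$ in the same way with $\chi^*$. Since $\dv\chi_\xi=-\tr\xi$, the field $\Rep u$ is solenoidal in $\ep\omega$. It vanishes on $\{d<3R\ep\}$, so $\Rep u\in V_\ep$.

For $\zeta\in\mathcal T$, set
\[
\alpha_\zeta(u)=\|\nabla u^\flat\|_{L^2(D(\ep\zeta,3R\ep))},\qquad\beta_\zeta(u)=\ep\|\nabla^2u^\flat\|_{L^2(D(\ep\zeta,3R\ep))}.
\]
Proposition \ref{p:per}(i) and the locality of $\Bog$ give, with norms in $L^2(\ep(\zeta+W^*))$,
\begin{equation}\label{loc}
\begin{gathered}
\|G^\ep\nabla Q_\ep u\|_{L^2}+\ep^{-1}\|\Rep u-Q_\ep u\|_{L^2}\le C\alpha_\zeta(u),\\
\|\nabla\Rep u-G^\ep\nabla Q_\ep u\|_{L^2}\le C\min\{\alpha_\zeta(u),\beta_\zeta(u)\}.
\end{gathered}
\end{equation}
Summing the squares and using \eqref{Q}, we obtain
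\begin{equation}\label{R}
\|\Rep u-u\|_\ep\le C\ep\|\nabla u\|,\qquad\|\nabla\Rep u-G^\ep\nabla Q_\ep u\|_\ep\le C\delta^sN(u).
\end{equation}

\medskip\noindent\textbf{Step 2: (Claim).} \emph{Suppose that $Lu=f+\Theta^{-1}\widetilde g$, with $f\in H^1(\Om)^n$ and $g\in L^2(\Oe)^n$. Then for all $\psi\in V_\ep$,}
\begin{equation}\label{cons}
|a_\ep(\Rep u,\psi)-(f+g,\psi)_\ep|\le C\big(\delta^sN(u)+\ep\|f\|+\ep\|g\|_\ep\big)\|\nabla\psi\|_\ep+C\ep\|\nabla f\|\,\|\psi\|_\ep .
\end{equation}
\emph{Proof of the Claim.} Let $\approx$ denote equality up to $C\delta^sN(u)\|\nabla\psi\|_\ep$. Then
\[
a_\ep(\Rep u,\psi)\approx(\sigma^\ep\nabla Q_\ep u,\nabla E_\ep\psi)_\ep\approx b(Q_\ep u,E_\ep\psi)\approx b(u,E_\ep\psi).
\]
The first relation uses \eqref{R}, $\dv\psi=0$, and $E_\ep\psi=\psi$ on $\ep\omega\cap\operatorname{supp}Q_\ep u$. The second uses \eqref{Q} and Proposition \ref{p:per}(iii), applied to the rows of $\Theta^{-1}1_\omega\sigma_m-B\xi_m$. The third uses \eqref{Q}. Finally, $b(u,E_\ep\psi)=(f,E_\ep\psi)+(g,E_\ep\psi)_\ep$. Proposition \ref{p:per}(iv) and Lemma \ref{l:ext} now give \eqref{cons}.

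\medskip\noindent\textbf{Step 3: (Claim).} \emph{We have}
\begin{equation}\label{double}
|a_\ep(\Rep u,\Rep^*z)-b(u,z)|\le C\mu(\delta)N(u)N^*(z).
\end{equation}
\emph{Proof of the Claim.} Put $\Sigma=\sum_\zeta\big(\alpha_\zeta(u)\beta_\zeta(z)+\beta_\zeta(u)\alpha_\zeta(z)\big)$ and $\nabla Q_\ep z=\sum h_k'\xi_k$. By \eqref{loc}, $a_\ep(\Rep u,\Rep^*z)$ differs by at most $C\Sigma$ from
\[
\sum_{m,k}\int q_{mk}^\ep h_mh_k',\qquad q_{mk}=\Theta^{-1}1_\omega AG_m:G_k^*\in L^1(W).
\]
By \eqref{B}, the mean of $q_{mk}$ over $W$ is $B\xi_m:\xi_k$. On a cell, replacing $q_{mk}^\ep$ by this mean costs at most $C\ep^n$ times the oscillation of $h_mh_k'$. Proposition \ref{p:per}(i) bounds the total cost by $C\Sigma$. Thus
\[
|a_\ep(\Rep u,\Rep^*z)-b(Q_\ep u,Q_\ep z)|\le C\Sigma .
\]
Next,
\[
b(Q_\ep u,Q_\ep z)-b(u,z)=b(Q_\ep u-u,Q_\ep z-z)+(Q_\ep u-u,L^*z)+(Lu,Q_\ep z-z).
\]
By \eqref{Q}, this is bounded by $C(\delta^{2s}+\delta)N(u)N^*(z)$.

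It remains to show that $\Sigma\le C\mu(\delta)$ when $N(u)=N^*(z)=1$. Let $t_i=30R\ep\,2^i$, and let $i_*\ge0$ be the first index with $t_{i_*}\ge2\ell$. We group the terms by the size of $d(\ep\zeta)$ and use the Cauchy--Schwarz inequality in each group.

By \eqref{reg1} and \eqref{Q}, the terms with $d(\ep\zeta)\le t_0$ contribute at most $C\delta^{2s}$. On the balls of all the other terms, $u^\flat=u$ and $z^\flat=z$. In case (a), the global $H^2$ estimate bounds their sum by $C\ep(\|\nabla u\|\,\|L^*z\|+\|Lu\|\,\|\nabla z\|)\le C\delta$.

Consider cases (b) and (c). If $1\le i\le i_*$ and $t_{i-1}<d(\ep\zeta)\le t_i$, the ball lies in $\{t_i/4<d<2t_i\}$, and $t_i/4<\ell$. By Lemma \ref{l:reg}, this group contributes at most $C(\ep/t_i)(t_i/\ell)^{2s}$. The remaining balls lie in $\{d>\ell\}$ and contribute at most $C\delta$. Hence
\[
\Sigma\le C\Big(\delta^{2s}+\delta\sum_{i=1}^{i_*}(t_i/\ell)^{2s-1}+\delta\Big)\le C\mu(\delta).
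\]

\medskip\noindent\textbf{Step 4: Energy estimate for the coupled system.}
Let $f\in H^1(\Om)^{2n}$ and $g\in L^2(\Oe)^{2n}$. Let $U_\ep\in V_\ep^2$ and $U=(u,z)\in H_0^1(\Om)^{2n}$ solve
\begin{equation}\label{gen}
\fa_\ep(U_\ep,\cdot)=(f+g,\cdot)_\ep,\qquad\fa(U,\cdot)=(f,\cdot)+(g,\cdot)_\ep .
\end{equation}
Put $F=(f_1+u,f_2-z)$, so that $\ell^2Lu=F_2+\Theta^{-1}\widetilde g_2$ and $\ell^2L^*z=F_1+\Theta^{-1}\widetilde g_1$. Then $N(u)+N^*(z)\le C\mathcal N$, where
\[
\mathcal N=\|\nabla U\|+\ell^{-1}(\|F\|+\|g\|_\ep).
\]
With $\Rep U=(\Rep u,\Rep^*z)$, we have for $\Psi\in V_\ep^2$
\begin{equation}\label{res}
\begin{aligned}
\fa_\ep(\Rep U-U_\ep,\Psi)={}&\big[\ell^2a_\ep(\Rep u,\psi_2)-(F_2+g_2,\psi_2)_\ep\big]\\
&+\big[\ell^2a_\ep(\psi_1,\Rep^*z)-(F_1+g_1,\psi_1)_\ep\big]\\
&+(\Rep^*z-z,\psi_2)_\ep-(\Rep u-u,\psi_1)_\ep .
\end{aligned}
\end{equation}
By \eqref{R}, \eqref{cons} and their analogues for $A^t$, this is bounded by
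\[
C\ell^2\delta^s\mathcal N\|\nabla\Psi\|_\ep+C\ep(\mathcal N+\|\nabla f\|)\|\Psi\|_\ep .
\]
Since $\ep\le\ell\delta^s$, Theorem \ref{t:stab} gives
\begin{equation}\label{energy}
\tn{U_\ep-\Rep U}_\ep\le C\big(\ell\delta^s\mathcal N+\ep\|\nabla f\|\big).
\end{equation}

\medskip\noindent\textbf{Step 5: Duality, cost and pressures.}
Let $u_d\in H^1(\Om)^n$, and take $f=-U_d$ and $g=0$ in \eqref{gen}. Then $U_\ep$ and $U$ are the optimal pairs, and $\mathcal N=\|\nabla U\|+\ell^{-1}\|U-U_d\|$. By \eqref{apr},
\begin{equation}\label{N}
\mathcal N\le C\ell^{-1}\|u_d\|;\qquad\mathcal N\le C\|\nabla u_d\|\quad\text{if }u_d\in H_0^1(\Om)^n .
\end{equation}
Given $g'$ with $\|g'\|_\ep=1$, let $U'_\ep$ and $U'=(u',z')$ solve \eqref{gen} with data $(0,g')$. Theorem \ref{t:stab} gives $\tn{U'}\le C$, so the corresponding quantity $\mathcal N'$ is at most $C/\ell$. By \eqref{energy} and \eqref{R}, $\tn{U'_\ep-\Rep U'}_\ep\le C\delta^s$ and $\|\Rep U'\|_\ep\le C$. The symmetry of $\fa_\ep$ yields
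\[
(g',U_\ep-\Rep U)_\ep=\fa_\ep(U'_\ep-\Rep U',U_\ep-\Rep U)-\fa_\ep(\Rep U-U_\ep,\Rep U').
\]
The first term on the right is bounded by $C(\ell\delta^{2s}\mathcal N+\ep\|\nabla u_d\|)$. For the second, use \eqref{res} with $\Psi=\Rep U'$. Since $\ell^2b(u,z')=(F_2,z')$, the first bracket there equals
\[
\ell^2\big[a_\ep(\Rep u,\Rep^*z')-b(u,z')\big]+\big[(F_2,z')-(F_2,z')_\ep\big]+(F_2,z'-\Rep^*z')_\ep .
\]
By \eqref{double}, Proposition \ref{p:per}(iv) and \eqref{R}, this is bounded by
\[
C\ell\mu(\delta)\mathcal N+C\ep\big(\|\nabla F\|+\ell^{-1}\|F\|\big)\le C\big(\ell\mu(\delta)\mathcal N+\ep\|\nabla u_d\|\big).
\]
The second bracket is treated in the same way, using $\ell^2b(u',z)=(F_1,u')$. The last two terms of \eqref{res} are bounded by $C\ep\mathcal N$. Taking the supremum over $g'$ and using \eqref{R}, we get
\[
\|U_\ep-U\|_\ep\le C\big(\ell\mu(\delta)\mathcal N+\ep\|\nabla u_d\|\big).
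\]
Proposition \ref{p:per}(iv) implies $\big|\|h\|_\ep-\|h\|\big|\le C\ep\|h\|_{H^1(\Om)}$. With $h=U-U_d$ and the formulas for $j_\ep$ and $j$, we conclude that
\begin{equation}\label{E}
\mathcal E_{\ep,\tau}\le C\big(\ell\mu(\delta)\mathcal N+\ep\|u_d\|_{H^1(\Om)}\big).
\end{equation}

We also have
\begin{equation}\label{C}
\mathcal C_{\ep,\tau}\le C\big(\delta^s\mathcal N+\delta\|\nabla u_d\|\big).
\end{equation}
For the gradients, this follows from \eqref{energy} and \eqref{R}. For the pressure, let $\pi=\bar p_\ep-\Pi^\ep\nabla Q_\ep\bar u\in L^2(\Om_\ep')$, $\psi=\Bog\pi$ and $\nabla Q_\ep\bar u=\sum h_m\xi_m$. By \eqref{press} and \eqref{ibp},
\[
\|\pi\|_\ep^2=\big(A^\ep(\nabla\bar u_\ep-G^\ep\nabla Q_\ep\bar u),\nabla\psi\big)_\ep-\Big(\sum_m\sigma_m^\ep\nabla h_m+\bar\theta_\ep,\psi\Big)_\ep .
\]
Hence, by Lemma \ref{l:bog},
\[
\|\pi\|_\ep\le C\big(\|\nabla\bar u_\ep-G^\ep\nabla Q_\ep\bar u\|_\ep+\ep\|\nabla^2\bar u^\flat\|+\ep\|\bar\theta_\ep\|_\ep\big).
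\]
The middle term is controlled by \eqref{Q}, and $\ep\|\bar\theta_\ep\|_\ep\le\delta\ell^{-1}\|U_\ep-U_d\|_\ep\le C\delta(\mathcal N+\|\nabla u_d\|)$. The same argument applies to $\bar q_\ep/\sqrt\tau$, whose force is $\ell^{-2}(\bar u_\ep-u_d)$. This proves \eqref{C}.

\medskip\noindent\textbf{Step 6: Proof of (i)--(iii).}
Part (ii) follows from \eqref{C} and \eqref{N}. For (i), we first show that $\mathcal E_{\ep,\tau}\le C\mu(\ep)\|\nabla u_d\|$ when $u_d\in H_0^1(\Om)^n$.
\begin{itemize}
\item If $\ell\ge1$, use \eqref{E}, the first bound in \eqref{N}, and $\mu(\delta)\le\mu(\ep)$.
\item If $\ep\le\ell\le1$, use \eqref{E}, the second bound in \eqref{N}, and $\ell\mu(\delta)=\ep\mu(\delta)/\delta\le\mu(\ep)$.
\item If $\ell<\ep$, use $\mathcal E_{\ep,\tau}\le C(\sqrt{j_\ep}+\sqrt j)$. Both optimal costs are nondecreasing in $\tau$. At $\tau=\ep^4$, estimates \eqref{apr}, \eqref{N} and \eqref{E} give $\sqrt{j_\ep}+\sqrt j\le C\ep\|\nabla u_d\|$.
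\end{itemize}
The pairs $U_\ep$ and $U$ depend linearly on the target, and $\sqrt{j_\ep}$ and $\sqrt j$ are seminorms of it. Comparison with the zero control bounds $\|U_\ep\|_\ep$, $\|U\|$, $\sqrt{j_\ep}$ and $\sqrt j$ by $C\|u_d\|$. Splitting $u_d=w+(u_d-w)$ gives \eqref{main}.

Now fix $\tau$. The rates in (iii) follow from \eqref{N}--\eqref{C}. Moreover, $\mathcal C_{\ep,\tau}$ is a seminorm of $u_d$ bounded by $C(\tau)\|u_d\|$. By density it tends to zero for every $L^2$ target. By \eqref{strip}, $\nabla\bar u^\flat\to\nabla\bar u$ and $\nabla\bar v^\flat\to\nabla\bar v$ in $L^2$. The weak limits then follow from (i), Proposition \ref{p:per}(ii), and the weak-$*$ convergence of $1_{\ep\omega}$ to $\Theta$.

\medskip\noindent\textbf{Step 7: Proof of (iv).}
Let $h\in C_c^\infty(\Om)$, and let $\Phi$ be a smooth periodic matrix field with support in $\omega$. By (iii) and Proposition \ref{p:per}(ii),
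\[
(\nabla(\bar u_\ep-\bar u),h\Phi^\ep)_\ep\longrightarrow\int_\Om h(x)\av{\nabla\chi_{\nabla\bar u(x)}:\Phi}\,dx .
\]
Integration by parts bounds the left side by $C(h,\Phi)\ep^{-1}\|\bar u_\ep-\bar u\|_\ep$. If the first lower limit in (iv) is zero, then $\chi_{\nabla\bar u(x)}=0$ for a.e.\ $x$, and $\bar u=0$ by Lemma \ref{l:nd}. If the second is zero, the same argument gives $\bar v=0$. By Theorem \ref{t:lim}, either conclusion forces $\bar u=\bar v=0$, and so $u_d=0$.
\end{proof}

\begin{rem}\label{r:GS}
Take $\varphi\in C_c^\infty(\Om)^n$ with $\dv\varphi\not\equiv0$, and $u_d=\varphi+\tau L^*L\varphi$. By Theorem \ref{t:lim}, $\bar u=\varphi$. So $\widetilde{\bar u_\ep}\rightharpoonup\Theta\varphi$, which is not solenoidal, contrary to \cite[Theorem 7.1]{GS}. The proof there averages $\dv u_0+\dv_y\hat u=0$ over $W^*$, where $\hat u$ is the two-scale corrector, and discards the second term by periodicity. That term is the flux of $\hat u$ through the boundary of the hole, and it need not vanish.
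\end{rem}

We now let $\tau$ tend to zero with $\ep$. Let $w_\xi$ be the velocity given by Proposition \ref{p:cell} for the matrix $A^t$ and the data $(g,F,k)=(\chi_\xi,0,0)$. For smooth $u_d$, put
\[
\kappa_1^2=\int_\Om\av{|\chi_{\nabla u_d(x)}|^2}\,dx,\qquad\kappa_2^2=\int_\Om\av{|w_{\nabla u_d(x)}|^2}\,dx .
\]

\begin{thm}\label{t:scal}
Assume the hypotheses of Sections \ref{s2} and \ref{s3}. Let $u_d\in C_c^\infty(\Om)^n$ be nonzero and solenoidal. Then $\kappa_1,\kappa_2>0$, and the following hold along every sequence $(\ep,\tau)\to(0,0)$.
\begin{enumerate}[label=(\roman*)]
\item If $\ep^2/\tau\to\lambda\in[0,\infty]$, then $j_\ep/j\to1+\lambda\kappa_1^2/\|Lu_d\|^2$.
\item If $\ep^3/\tau\to\lambda\in[0,\infty]$, then $\|\bar\theta_\ep-\bar\theta\|_\ep\to\lambda\kappa_2$. For $\lambda<\infty$, moreover,
\[
\|\bar\theta_\ep-Lu_d+\lambda\,w^\ep\nabla u_d\|_\ep\to0 .
\]
\item $\|\nabla\bar u_\ep-G^\ep\nabla Q_\ep\bar u\|_\ep\to0$ if and only if $\ep^4/\tau\to0$.
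\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{l:nd} gives $\kappa_1>0$. If $\tr\xi=0$, then $\chi_\xi$ is solenoidal, and testing the problem for $w_\xi$ with it gives $\av{|\chi_\xi|^2}=\av{A^t\nabla w_\xi:\nabla\chi_\xi}$. So $\kappa_2=0$ would imply $\kappa_1=0$.

In this proof, constants may depend on $u_d$ and on the smooth functions that are fixed. For fields, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|_\ep$. Put
\[
f=Lu_d\ne0,\qquad\nabla u_d=\sum_mh_m\xi_m,\qquad X=\chi^\ep\nabla u_d,\qquad Z=w^\ep\nabla u_d .
\]
By periodic averaging, $\|X\|_\ep\to\kappa_1$, $\|Z\|_\ep\to\kappa_2$, and $\widetilde Z\rightharpoonup0$ in $L^2(\Om)^n$.

\medskip\noindent\textbf{Step 1: Operator formulas.}
Write $S=S_\ep$, $M=(S^*S+\tau)^{-1}$ and $P=\tau(SS^*+\tau)^{-1}=I-SMS^*$. By \eqref{opt},
\begin{equation}\label{op}
\bar\theta_\ep=MS^*u_d,\qquad u_d-\bar u_\ep=Pu_d,\qquad j_\ep=\tfrac\Theta2(Pu_d,u_d)_\ep .
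\end{equation}
We have $0\le P\le I$, $0\le\tau M\le I$, $PS=\tau SM$, and $MS^*$ has norm at most $\tau^{-1/2}$. By the spectral theorem, $j_\ep/\tau$ and $\|\bar\theta_\ep\|_\ep$ are nonincreasing in $\tau$.

The operator $\tau M$ is the operator $P$ of the problem with matrix $A^t$. So \eqref{main} and \eqref{apr} give $\|\tau M\varphi\|_\ep\le C(\ell+\mu(\ep))\|\nabla\varphi\|$ for $\varphi\in H_0^1(\Om)^n$. By Lemma \ref{l:ext},
\begin{equation}\label{cheap}
\|\tau M\psi\|_\ep\le C(\ell+\mu(\ep))\|\nabla\psi\|_\ep\qquad\forall\,\psi\in H_\ep .
\end{equation}
The same formulas hold for the limit problem, with $S_0=L^{-1}$ and $M_0=(S_0^*S_0+\tau)^{-1}$. As $u_d=S_0f$, they give $\bar\theta=f-\tau M_0f$ and $j=\frac\Theta2\tau(\bar\theta,f)$. By \eqref{apr} for $L^*$, $\|\tau M_0f\|\le C\ell\|\nabla f\|$. Thus
\begin{equation}\label{lim0}
\bar\theta\to f\text{ in }L^2(\Om)^n,\qquad\bar u\to u_d\text{ in }H_0^1(\Om)^n,\qquad j/\tau\to\tfrac\Theta2\|f\|^2 .
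\end{equation}

\medskip\noindent\textbf{Step 2: (Claim).} \emph{Let $g,F,k,w$ be as in Proposition \ref{p:cell}, and let $h\in C_c^\infty(\Om)$. For small $\ep$ there are $\rho\in H_\ep$ and $e\in L^2(\Oe)^n$, with $\|\nabla\rho\|_\ep+\|e\|_\ep\le C$, such that $\phi=\ep^2(hw^\ep+\rho)$ satisfies}
\[
\dv\phi=\ep hk^\ep,\qquad a_\ep(\phi,\psi)+\ep(hF^\ep,\nabla\psi)_\ep=(hg^\ep+\ep e,\psi)_\ep\quad\forall\,\psi\in V_\ep .
\]
\emph{Proof of the Claim.} Let $\rho_1=-\Bog(w^\ep\cdot\nabla h)$, which belongs to $H_\ep$ for small $\ep$. Let $\rho_2\in V_\ep$ solve
\[
a_\ep(\rho_2,\psi)=-\big(A^\ep(w^\ep\otimes\nabla h+\nabla\rho_1),\nabla\psi\big)_\ep\qquad\forall\,\psi\in V_\ep .
\]
Then $\rho=\rho_1+\rho_2$ has bounded gradient in $L^2$, and $\dv\phi=\ep hk^\ep$. Since $\dv\psi=0$, the left side of the second identity equals $\ep(hT^\ep,\nabla\psi)_\ep$. By \eqref{ibp}, the Claim holds with $e=-T^\ep\nabla h$.

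\medskip\noindent\textbf{Step 3: Decomposition of the target.}
The field $u_1=u_d+\ep X\in H_\ep$ has divergence $\ep\sum_{m,\gamma}(\chi_m\cdot e_\gamma)^\ep\partial_\gamma h_m$. By \eqref{ibp}, for $\psi\in V_\ep$,
\[
a_\ep(u_1,\psi)=\sum_{m,\gamma}\Big[-\big(\partial_\gamma h_m\,\sigma_m^\ep e_\gamma,\psi\big)_\ep+\ep\big(\partial_\gamma h_m\,A^\ep(\chi_m^\ep\otimes e_\gamma),\nabla\psi\big)_\ep\Big].
\]
For each $(m,\gamma)$, apply Step 2 with
\[
h=\partial_\gamma h_m,\qquad g=(\sigma_m-B\xi_m)e_\gamma,\qquad F=A(\chi_m\otimes e_\gamma),\qquad k=-\chi_m\cdot e_\gamma,
\]
and add the resulting fields $\phi$ to $u_1$. The sum lies in $V_\ep$. Since $f=-\sum\partial_\gamma h_m(B\xi_m)e_\gamma$, the sum equals $Sf_\ep$ for some $f_\ep=f+O(\ep)$. Each $\phi$ is $O(\ep^2)$, with gradient $O(\ep)$. Therefore
\begin{equation}\label{Sf}
Sf_\ep=u_d+\ep X+O(\ep^2),\qquad\nabla Sf_\ep=G^\ep\nabla u_d+O(\ep).
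\end{equation}
Next apply Step 2 with $h=h_m$, first for $A^t$ with data $(\chi_m,0,0)$, and then for $A$ with data $(w_{\xi_m},0,0)$. Summing over $m$, we obtain $X'=X+O(\ep)$ and $Z'=Z+O(\ep)$ such that
\begin{equation}\label{XZ}
S^*X'=\ep^2r,\qquad r=Z+\rho,\qquad SZ'=O(\ep^2),
\end{equation}
where $\rho\in H_\ep$ and $\|\nabla\rho\|_\ep\le C$. In particular, $\|r\|_\ep+\ep\|\nabla r\|_\ep\le C$. By \eqref{Sf},
\begin{equation}\label{dec}
u_d=Sf_\ep-\ep X'+O(\ep^2).
\end{equation}
Finally, \eqref{cheap} and \eqref{XZ} give
\begin{equation}\label{cross}
\tau Mf_\ep=o(1),\qquad(PSf_\ep,X')_\ep=(\tau Mf_\ep,S^*X')_\ep=O(\ep^2).
\end{equation}

\medskip\noindent\textbf{Step 4: The cost and the control.}
Suppose first that $\ep^4/\tau\to0$. Then
\begin{align*}
(PSf_\ep,Sf_\ep)_\ep&=\tau(f_\ep-\tau Mf_\ep,f_\ep)_\ep=\tau(\|f\|^2+o(1)),\\
(PX',X')_\ep&=\|X'\|_\ep^2-\ep^4(Mr,r)_\ep=\kappa_1^2+o(1).
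\end{align*}
The remainder in \eqref{dec} changes $(Pu_d,u_d)_\ep^{1/2}$ by $O(\ep^2)$. With \eqref{cross}, we obtain
\begin{equation}\label{jas}
j_\ep=\tfrac\Theta2\big(\tau\|f\|^2+\ep^2\kappa_1^2\big)(1+o(1)).
\end{equation}
For the control, \eqref{op}, \eqref{XZ} and \eqref{dec} give
\[
\bar\theta_\ep=f_\ep-\tau Mf_\ep-\ep^3Mr+O(\ep^2\tau^{-1/2}).
\]
By \eqref{cheap}, $\tau M\rho=o(1)$. Hence
\[
\tau Mr=\tau MZ'+o(1)=Z'-MS^*(SZ')+o(1)=Z+o(1),
\]
and so
\begin{equation}\label{tas}
\bar\theta_\ep=f-\frac{\ep^3}\tau\big(Z+o(1)\big)+o(1).
\end{equation}
Together with \eqref{lim0}, formulas \eqref{jas} and \eqref{tas} prove (i) and (ii) for $\lambda<\infty$.

Let $\lambda=\infty$, and fix $\lambda'\in(0,\infty)$. In (i), eventually $\tau\le\ep^2/\lambda'$. The monotonicity from Step 1 and \eqref{jas} then give $\liminf j_\ep/\tau\ge\frac\Theta2\lambda'\kappa_1^2$. In (ii), comparison with $\ep^3/\lambda'$ gives in the same way $\liminf\|\bar\theta_\ep\|_\ep\ge\lambda'\kappa_2-\|f\|$. Let $\lambda'\to\infty$ and use \eqref{lim0}.

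\medskip\noindent\textbf{Step 5: The gradient.}
If $\ep^4/\tau\to0$, the error in (iii) tends to zero by Theorem \ref{t:main}(ii). Conversely, suppose that it tends to zero along a subsequence on which $\tau\le C\ep^4$.

By \eqref{lim0}, the first line of \eqref{Q} and Proposition \ref{p:per}(i), none of which needs $\delta\le1$, we have $G^\ep\nabla Q_\ep(\bar u-u_d)=o(1)$. Also $\nabla Q_\ep u_d\to\nabla u_d$ uniformly. So, by \eqref{Sf}, the field $\psi=\bar u_\ep-Sf_\ep\in V_\ep$ satisfies $\nabla\psi=o(1)$. Consequently
\[
(\psi,X')_\ep=a_\ep(\psi,S^*X')=\ep^2a_\ep(\psi,r)=o(\ep).
\]
On the other hand, \eqref{op} and \eqref{dec} give $\psi=-PSf_\ep-\ep SMS^*X'+O(\ep^2)$. By \eqref{cross},
\[
(\psi,X')_\ep=-\ep^5(Mr,r)_\ep+O(\ep^2).
\]
Thus $\ep^4(Mr,r)_\ep\to0$. The Cauchy--Schwarz inequality and \eqref{XZ} now yield
\[
(r,Z')_\ep^2\le(Mr,r)_\ep\big(\|SZ'\|_\ep^2+\tau\|Z'\|_\ep^2\big)\le C\ep^4(Mr,r)_\ep\to0 .
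\]
However, the fields $E_\ep\rho$ are precompact in $L^2(\Om)^n$ and $\widetilde Z\rightharpoonup0$. So $(\rho,Z)_\ep\to0$ by Lemma \ref{l:ext}, and $(r,Z')_\ep\to\kappa_2^2>0$. This contradiction proves (iii).
\end{proof}

\section{Conclusions}
The interior OCP for Stokes flow with traction-free periodic holes homogenizes to an OCP for the elliptic system \eqref{lim}. In the norm determined by the cost functional, the convergence is uniform over all regularization parameters. For $C^{1,1}$ domains and nonzero targets in $H_0^1$, its order is exactly $\ep$. We do not claim that the rates in cases (b) and (c) of \eqref{cases} are optimal.

Finer quantities do depend on the cost of the control. For nonzero smooth solenoidal targets of compact support, the homogenized problem stops predicting the relative cost, the control and the velocity gradient at $\tau\sim\ep^2$, $\ep^3$ and $\ep^4$, respectively. In particular, the weight $\sqrt\tau$ on the control in \eqref{main} cannot be dropped.

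\end{document}
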